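# Sharp Amplification Bounds for Schatten Quasi-Norm Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten-$p$ quasi-norms are popular rank surrogates in matrix completion, and the Frobenius/nuclear hybrid and bi-nuclear forms make the cases $p=2/3$ and $p=1/2$ scalable. However, these models place no restriction on the entries that they impute. In this paper, we determine how far those entries can exceed the observed ones. For an $m\times n$ matrix with observations in $[-1,1]$ and $0<p<2$, a minimum Schatten-$p$ completion has root mean square at most $n^{1/p-1/2}$. We prove that this bound is attained up to a factor $n^{o(1)}$ whenever $m\ge n^2$, even by zero-one data that have a completion of polylogarithmic rank. Thus the worst-case exponents of the nuclear norm, the hybrid quasi-norm and the bi-nuclear quasi-norm are exactly $1/2$, $1$ and $3/2$. We also obtain the sharp dependence on the regularization parameter. The main tool is a family of partial matrices for which every accurate fit of rank at most $n^{1-\gamma}$ is polynomially large, with any prescribed exponent.

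## Introduction

Matrix completion is commonly solved by minimizing a spectral surrogate of the rank. The Schatten-$p$ quasi-norm with $p<1$ is attractive because it shrinks large singular values less than the nuclear norm does. Shang, Liu, and Cheng (2016) expressed the cases $p=2/3$ and $p=1/2$ through convex penalties on two small factors, which gives the Frobenius/nuclear hybrid (F/N) and bi-nuclear (BiN) models. Factored forms for other exponents followed (Xu, Lin, and Zha 2017; Giampouras et al. 2020).

Guarantees for such estimators usually need some control of their size. Negahban and Wainwright (2012) and Klopp (2014) impose an entrywise bound as a constraint. Recent error bounds for factored models assume restricted isometry or restricted strong convexity (McRae and Zhang 2026; Chen, Sun, and Zhang 2026), and these fail once a single entry is missing. In proving their Theorem 5, Shang, Liu, and Cheng (2016) take for granted that the estimate satisfies $\|X\|_F\le\sqrt{mn}\,\beta$, where $\beta$ bounds the data. This amounts to a maximum principle in mean square.

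Several known results suggest caution. Razin and Cohen (2020) gave a $2\times2$ instance on which approaching rank one sends the missing entry to infinity, although the Schatten minimizers stay bounded. Krahmer and Stöger (2021) showed that dimensional factors in the noise bounds for nuclear norm minimization are not artifacts of the proofs. Their result concerns small perturbations of a recoverable matrix. Closest in spirit are the sign matrices with small sign-rank and very small margin (Buhrman, Vereshchagin, and de Wolf 2007; Sherstov 2008; Hatami, Hosseini, and Lovett 2020). These are lower bounds on a convex factorization norm, which cannot exceed $\sqrt n$. None of these works settles the following question: *how much larger than its observed entries can a minimum Schatten-$p$ completion be?*

We answer it by showing that the elementary bound $n^{1/p-1/2}$ has the correct exponent for every $0<p<2$. In particular, zero-one ratings can lead to predictions with root mean square $n^{1-o(1)}$ under the F/N quasi-norm, and $n^{3/2-o(1)}$ under the BiN quasi-norm. We then treat regularized and factored models. To pass the $\sqrt n$ limit of convex certificates, we renormalize the row space of an arbitrary fit on a decreasing sequence of column sets. To our knowledge, the sharp exponent is new even for the nuclear norm.

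## Notations and Background

For $X\in\mathbb R^{m\times n}$ with $m\ge n$, let $\|X\|_{S_p}=(\sum_i\sigma_i^p(X))^{1/p}$. The nuclear, Frobenius and spectral norms are $\|X\|_*$, $\|X\|_F$ and $\|X\|_2$. Throughout, $0<p<2$ and

$$b=\frac1p-\frac12,\qquad \operatorname{rms}(X)=\frac{\|X\|_F}{\sqrt{mn}}.$$

We often use the standard inequalities

$$\|X\|_F\le\|X\|_{S_p}\le\operatorname{rank}(X)^b\,\|X\|_F.\tag{1}$$

An *instance* consists of a set $\Omega\subseteq[m]\times[n]$ and values $D_{ij}\in[-1,1]$ on $\Omega$. It is *binary* if these values lie in $\{0,1\}$. A *completion* is a matrix that agrees with $D$ on $\Omega$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We study

$$\min_X\ F(X)=\lambda\|X\|_{S_p}^p+\tfrac12\|\mathcal P_\Omega(X-D)\|_F^2,\qquad \lambda=\tau\,(mn)^{1-p/2}.\tag{2}$$

For $\tau=0$, we interpret (2) as minimizing $\|X\|_{S_p}$ over all completions. A *solution* always means a global minimizer.

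For $\tau>0$, the factored problem of width $d$ is

$$\min_{U\in\mathbb R^{m\times d},\,V\in\mathbb R^{n\times d}}\ \lambda\varphi(U,V)+\tfrac12\|\mathcal P_\Omega(UV^T-D)\|_F^2.\tag{3}$$

The F/N model has $\varphi=(2\|U\|_*+\|V\|_F^2)/3$ and $p=2/3$. The BiN model has $\varphi=(\|U\|_*+\|V\|_*)/2$ and $p=1/2$.

**Lemma 1** (Shang, Liu, and Cheng 2016). *In both models, if $\operatorname{rank}(X)\le d$, then $\min_{UV^T=X}\varphi(U,V)=\|X\|_{S_p}^p$.*

## Amplification by Schatten Quasi-Norms

### Upper Bounds

Define

$$\Gamma_p(n,\tau)=\min\{n^{b},\ \tau^{-1/p}\},$$

where $0^{-1/p}=\infty$.

**Property 1.** *Every solution of (2) satisfies $\operatorname{rms}(X)\le\Gamma_p(n,\tau)$. If each row has at most $h\ge1$ observations, then also $\operatorname{rms}(X)\le(2h+1)^b$.*

The bound $n^b$ follows by applying the right side of (1) to the zero-filled data and the left side to the solution. To approach it, the data must look like a matrix with a flat spectrum, while their best completion must be dominated by a few huge singular values.

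### Matching Lower Bounds

Our main result shows that both can happen at once.

**Theorem 1.** *Fix $0<p<2$ and $\varepsilon>0$. There is a constant $C$ with the following property. Let $n\ge C$ and $m\ge n^2$, and let $\tau\ge0$ satisfy $\Gamma_p(n,\tau)\ge n^\varepsilon$. Then there is a binary instance, with a completion of rank at most $(\ln n)^C$, for which every solution of (2) satisfies*

$$n^{-\varepsilon}\,\Gamma_p(n,\tau)\ \le\ \operatorname{rms}(X)\ \le\ \Gamma_p(n,\tau).$$

Taking $n=h$ shows that the exponent of $h$ in Property 1 is also sharp. For other shapes we have the following bound.

**Theorem 2.** *Fix $0<p<2$ and $\varepsilon>0$. For all sufficiently large $n$ and all $m\ge n$, there is a binary instance for which every minimum Schatten-$p$ completion satisfies*

$$\operatorname{rms}(X)\ge n^{-\varepsilon}\max\Big\{n^{\min\{b,\,1/2\}},\ \min\{n,\sqrt m\}^{b}\Big\}.$$

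Hence for $1\le p<2$ the exponent $b$ is sharp for every shape. Table 1 lists the three main cases.

| Penalty | Upper bound | Lower bound, $m\ge n^2$ | Lower bound, $m=n$ |
|---|---|---|---|
| Nuclear | $n^{1/2}$ | $n^{1/2-o(1)}$ | $n^{1/2-o(1)}$ |
| F/N | $n$ | $n^{1-o(1)}$ | $n^{1/2-o(1)}$ |
| BiN | $n^{3/2}$ | $n^{3/2-o(1)}$ | $n^{3/4-o(1)}$ |

*Table 1: Worst-case root mean square of a minimum completion.*

### Frobenius/Nuclear Hybrid and Bi-Nuclear Models

Scalable solvers take $d\ll n$. In this regime the ceiling $n^b$ disappears, and the worst case is governed by $\tau$ alone.

**Theorem 3.** *Consider either model (3).*

*(i) For every instance and every width, each critical point satisfies $\operatorname{rms}(UV^T)\le\tau^{-1/p}$.*

*(ii) Fix $0<\varepsilon<1$ and $A>0$. There is a constant $C$ such that, if $n\ge C$, $m\ge n^2$ and $n^\varepsilon\le\tau^{-1/p}\le n^A$, then some binary instance has the following property. For every width with $(\ln n)^C\le d\le n^{1-\varepsilon}$, each solution of (3) satisfies*

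$$\operatorname{rms}(UV^T)\ge n^{-\varepsilon}\tau^{-1/p}.$$

*The same bound holds for every pair of that width with $\|\mathcal P_\Omega(UV^T-D)\|_F^2\le C^{-1}\|\mathcal P_\Omega(D)\|_F^2$.*

The last assertion covers any algorithm, including proximal alternating linearized minimization. On these instances, its output either leaves a constant fraction of the data unexplained or nearly attains the bound in (i). All proofs are given in the Supplementary Materials.

## Hard Instances

The construction has two parameters: an even integer $q\ge2$, which is a constant, and a real number $K\ge1$.

### A Low-Dimensional Random Vector

Let $n\ge q$ and $r=\lceil3q^2\ln n\rceil$. Choose sets $T_1,\dots,T_n\subseteq[r]$ such that none is contained in the union of $q-1$ others. Such families are the superimposed codes of Kautz and Singleton (1964). To see that one exists, put each element in each set independently with probability $1/q$. A given containment has probability at most $e^{-r/(eq)}<n^{-q}$, and there are at most $n^q$ containments to exclude.

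Let $N=\lceil4qK^2\ln n\rceil$. Let $a_1,\dots,a_r$ be independent, each distributed as $\mathrm{Bin}(2N,\frac12)-N$. Define $s\in\mathbb Z^n$ by

$$s_j=\sum_{l\in T_j}a_l.\tag{4}$$

This vector lies in a fixed subspace of dimension $O(\ln n)$. Nevertheless, among any $q$ of its coordinates, each has a summand that the others do not use.

### Generating the Observations

Put

$$\Lambda=\{1,3,\dots,2q-1\},\qquad f(x)=\prod_{z\in\Lambda}\Big(1-\frac xz\Big).$$

Then $f(0)=1$ and $f$ vanishes on $\Lambda$, so the following procedure returns a binary instance.

> **Algorithm 1: Generating a hard instance**
>
> **Input:** $m,n,q,K$. Independently for each row $i$:
>
> 1. Draw independent copies $s^1,\dots,s^q$ of (4).
> 2. Set $Z_{ij}=\prod_{t=1}^q f(s^t_j)$ for all $j$.
> 3. Put $(i,j)$ in $\Omega$ if $s_j^t=0$ for all $t$, or if $s^t_j\in\Lambda$ for some $t$.
>
> **Output:** $\Omega$ and $D=\mathcal P_\Omega(Z)$.

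## Instance Analysis

The completion $Z$ has polylogarithmic rank and large entries. The next theorem shows that allowing almost full rank does not make a much smaller fit possible. It does not refer to any penalty.

**Theorem 4** (Rank versus Magnitude). *Fix $A>0$ and $0<\gamma<1$. There are constants $C,c>0$ such that, for all $n\ge C$, $m\ge n^2$ and $1\le H\le n^A$, some binary instance has the following properties.*

*(a) It has a completion $Z$ with $\operatorname{rank}(Z)\le(\ln n)^C$ and $\operatorname{rms}(Z)\le H(\ln n)^C$.*

*(b) $\|\mathcal P_\Omega(D)\|_F^2\ge n^{-\gamma}mn$.*

*(c) Every matrix $Y$ of rank at most $n^{1-\gamma}$ satisfies*

$$H^{-2}\|Y\|_F^2+\|\mathcal P_\Omega(Y-D)\|_F^2\ \ge\ c\,\|\mathcal P_\Omega(D)\|_F^2 .$$

The idea is as follows. After a few columns are discarded, the squared mass that a typical row of $Y$ puts on $\{j:s^1_j=x\}$ varies smoothly with $x$. This mass is nonnegative, and the data force it to vanish at the $q$ points of $\Lambda$. These act as double zeros, so only about a $K^{-2q}$ fraction of the mass can lie at $x=0$. We restrict to those columns, renormalize, and repeat with $s^2$. After $q$ stages the remaining mass must still fit the observed ones.

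Test functions with vanishing moments are familiar from the dual polynomial method (Sherstov 2011), and the first bound of Theorem 2 is an argument of that type. Our matrix moment estimate follows the treatment of partition sums by Pisier (2000).

## Conclusions

We determined the worst-case size of minimum Schatten-$p$ completions in terms of the smaller dimension, up to a factor $n^{o(1)}$, together with its dependence on regularization. The exponent $1/p-1/2$ increases as the penalty approaches the rank. A mean-square maximum principle therefore cannot be deduced from optimality alone. Our observation patterns have independent rows but are not uniform, so the results do not decide what happens under uniform sampling. For $p<1$, the sharp exponent for square matrices also remains open.

# Supplementary Materials

We prove Property 1 and Theorem 4 first, and then Theorems 1, 3 and 2.

## More Notations

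Constants $C$ may change from line to line. They depend only on $p,\varepsilon,A,\gamma,q$, and $n$ is always large in terms of these parameters. The Euclidean norm of a vector is $\|y\|$. For a finitely supported $\chi:\mathbb Z\to\mathbb R$, let $\widehat\chi(\xi)=\sum_x\chi(x)e^{\mathrm i\xi x}$. Put

$$L=\sqrt{rN}\le CK\ln n.$$

Each $s_j$ is a centered symmetric binomial variable with $2N|T_j|\le2L^2$ trials, and $T_j\neq\emptyset$. The bound $\binom{2t}{t}4^{-t}\ge1/(2\sqrt t)$, the bound $|f(x)|\le(1+|x|)^q$ and Khintchine's inequality give

$$\Pr(s_j=0)\ge\frac1{2L},\qquad \mathbb E f(s_j)^2\le CL^{2q}.\tag{5}$$

We use the scalar Chernoff bound in the following form. The average of $m$ i.i.d. variables in $[0,1]$ with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu m/8}$.

## Proof of Property 1

If $X$ is a solution and $Z$ is any completion, then $\|X\|_{S_p}\le\|Z\|_{S_p}$. By (1),

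$$\operatorname{rms}(X)\le\operatorname{rank}(Z)^b\operatorname{rms}(Z).\tag{6}$$

The choice $Z=\mathcal P_\Omega(D)$ gives the bound $n^b$. For $\tau>0$, the inequality $F(X)\le F(0)\le mn/2$ gives the bound $\tau^{-1/p}$.

Suppose that row $i$ has $h_i\le h$ observations. Let $v_1,\dots,v_n\in\mathbb R^{2h+1}$ be independent standard Gaussian vectors. Let $u_i$ be the shortest vector with $\langle u_i,v_j\rangle=D_{ij}$ at the observed entries of row $i$. An $h_i\times(2h+1)$ standard Gaussian matrix $G$ satisfies $\mathbb E(GG^T)^{-1}=I/(2h-h_i)$. Hence

$$\mathbb E\|u_i\|^2\le \frac{h_i}{2h-h_i}\le1.$$

At an unobserved entry, $v_j$ is independent of $u_i$, so $\mathbb E\langle u_i,v_j\rangle^2\le1$. Thus some completion has rank at most $2h+1$ and root mean square at most one. Now apply (6). ∎

## Proof of Theorem 4

We first prove four lemmas.

**Lemma 2.** *Let $\chi:\mathbb Z\to\mathbb R$ be finitely supported. Suppose that $\sum_x|\chi(x)|\le\mu$ and that $|\widehat\chi(\xi)|\le\mu'|\xi|^w$ for all $\xi$, where $w\ge1$. Then $\chi=\chi_0+\chi_1$ for real functions satisfying $|\chi_0|\le\mu'K^{-w}$, $|\chi_1|\le\mu$, and*

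$$\Big|\mathbb E\prod_{i=1}^{\ell}\chi_1(s_{j_i})\Big|\le\mu^\ell n^{-q}$$

*whenever $\ell\le q$ and some index occurs exactly once among $j_1,\dots,j_\ell$.*

*Proof.* Write $\chi(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\widehat\chi(\xi)e^{-\mathrm i\xi x}\,d\xi$. Let $\chi_0$ be the contribution of $|\xi|\le1/K$, and let $\chi_1$ be the rest. Both are real by symmetry, and the two pointwise bounds are immediate.

For $1/K\le|\xi|\le\pi$,

$$\mathbb E e^{-\mathrm i\xi a_l}=\cos^{2N}(\xi/2)\le e^{-N\xi^2/4}\le n^{-q}.$$

Hence $|\mathbb E\chi_1(x+a_l)|\le\mu n^{-q}$ for every integer $x$.

If $j$ occurs exactly once, choose $l\in T_j$ that lies in none of the other sets involved. Only the factor $\chi_1(s_j)$ depends on $a_l$. Averaging over $a_l$ first proves the claim. ∎

Define $\psi(x)=(-1)^x\binom{2q}{x}$ for $0\le x\le2q$, and $\psi(x)=0$ otherwise. Then

$$\psi(0)=1,\qquad \psi\ge-4^q\ \text{ on }\Lambda,\qquad \psi\ge0\ \text{ off }\Lambda.\tag{7}$$

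Since $\widehat\psi(\xi)=(1-e^{\mathrm i\xi})^{2q}$, Lemma 2 applies with $\mu=4^q$, $\mu'=1$ and $w=2q$. We obtain $\psi=\psi_0+\psi_1$ with $|\psi_0|\le K^{-2q}$.

**Lemma 3.** *Let $M_1,\dots,M_n$ be fixed positive semidefinite matrices of a common order at most $n$. Suppose that $\sum_jM_j\preceq I$ and $\|M_j\|_2\le\kappa\le1$. Then*

$$\mathbb E\Big\|\sum_j\psi_1(s_j)M_j\Big\|_2^q\le Cn\kappa^{q/2}.$$

*Proof.* Put $B_j=4^{-q}\psi_1(s_j)M_j$. For every $s$, we have $\|B_j\|_2\le\kappa$ and $\sum_jB_j^2\preceq\kappa I$. Since $q$ is even,

$$\Big\|\sum_jB_j\Big\|_2^q\le\sum_{j_1,\dots,j_q}\operatorname{Tr}(B_{j_1}\cdots B_{j_q}).$$

By Lemma 2, the tuples in which some index occurs exactly once contribute at most $n^q\cdot n^{-q}\cdot n\kappa^q$ in expectation.

Group the other tuples by their pattern of equal indices. A pattern is a partition of $[q]$ into $\ell$ blocks, each of size at least two. Let $\pi(i)\in[\ell]$ be the block containing position $i$. Fix $s$ and disjoint sets $J_1,\dots,J_\ell\subseteq[n]$, and consider

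$$\Sigma=\sum_{j_1\in J_1,\dots,j_\ell\in J_\ell}B_{j_{\pi(1)}}\cdots B_{j_{\pi(q)}}.$$

Introduce one auxiliary tensor factor $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$, for each block. Set

$$W_i=\sum_{j\in J_{\pi(i)}}B_j\otimes E_{i,j}.$$

On auxiliary factor $\pi(i)$, the operator $E_{i,j}$ acts as $e_0e_j^T$ if $i$ is the first position of its block, as $e_je_0^T$ if $i$ is the last, and as $e_je_j^T$ otherwise. It is the identity on the other auxiliary factors. Multiplying out gives

$$W_1\cdots W_q=\Sigma\otimes(e_0e_0^T)^{\otimes\ell}.$$

At a first or last position, $\|W_i\|_2^2\le\|\sum_jB_j^2\|_2\le\kappa$. At any other position, $\|W_i\|_2\le\kappa\le\sqrt\kappa$. Therefore $\|\Sigma\|_2\le\kappa^{q/2}$.

Now let $J_1,\dots,J_\ell$ be the classes of a uniformly random coloring of $[n]$. The average of $\Sigma$ equals $\ell^{-\ell}$ times the sum over all tuples with exactly the given pattern. The trace of that sum is thus at most $nq^q\kappa^{q/2}$ in absolute value. There are at most $q^q$ patterns, and the lemma follows. ∎

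From now on, $\kappa=K^{-4q}n^{-6/q}$.

**Lemma 4.** *Let $\mathcal V\subseteq\mathbb R^n$ be a subspace of dimension at most $k$, and let $S\subseteq[n]$. There is a set $S'\subseteq S$, determined by $\mathcal V$ and $S$, with $|S\setminus S'|\le k/\kappa$ and the following property. With probability at least $1-1/n$ over $s$, all $y\in\mathcal V$ satisfy*

$$\sum_{j\in S':\,s_j=0}y_j^2\ \le\ 2K^{-2q}\sum_{j\in S}y_j^2+4^q\sum_{j\in S:\,s_j\in\Lambda}y_j^2.\tag{8}$$

*Proof.* If all vectors of $\mathcal V$ vanish on $S$, take $S'=S$. Otherwise, take a matrix whose columns are an orthonormal basis of the restriction of $\mathcal V$ to $S$, and call its rows $v_j$, $j\in S$. Then $\sum_{j\in S}v_jv_j^T=I$ and $\sum_{j\in S}\|v_j\|^2\le k$. The set $S'=\{j\in S:\|v_j\|^2\le\kappa\}$ omits at most $k/\kappa$ elements of $S$.

Let $\Xi=\sum_{j\in S'}\psi_1(s_j)v_jv_j^T$. By Lemma 3 and Markov's inequality,

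$$\Pr(\|\Xi\|_2>K^{-2q})\le Cn\kappa^{q/2}K^{2q^2}=Cn^{-2}\le1/n.$$

Suppose that $\|\Xi\|_2\le K^{-2q}$. Each $y\in\mathcal V$ has the form $y_j=\langle u,v_j\rangle$ on $S$, with $\|u\|^2=\sum_{j\in S}y_j^2$. Hence

$$\sum_{j\in S'}\psi(s_j)y_j^2=\sum_{j\in S'}\psi_0(s_j)y_j^2+u^T\Xi u\le2K^{-2q}\sum_{j\in S}y_j^2.$$

Together with (7), this gives (8). ∎

We now choose the parameters for Theorem 4. Fix an even $q\ge20(A+1)/\gamma$, and put

$$K=H^{1/q^2},\qquad k=\lfloor n^{1-\gamma}\rfloor.$$

Let $\rho=\frac1n\sum_j\Pr(s_j=0)^q$, which is the expected fraction of observed ones in a row. Since $K^q\le n^{A/q}$, (5) and the definition of $\kappa$ give

$$\rho\ge(2L)^{-q}\ge n^{-\gamma/2},\qquad \frac{k}{\kappa n}\le n^{-\gamma+(4A+6)/q}\le n^{-0.7\gamma}.\tag{9}$$

For a row $\omega=(s^1,\dots,s^q)$ of Algorithm 1, let $\operatorname{err}_\omega(y)$ be the sum of squared errors of $y\in\mathbb R^n$ on the observed entries of that row. Define

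$$g_{\mathcal V}(\omega)=\frac1n\min_{y\in\mathcal V}\big\{H^{-2}\|y\|^2+\operatorname{err}_\omega(y)\big\}.$$

Taking $y=0$ shows that $0\le g_{\mathcal V}\le1$.

**Lemma 5.** *Every fixed subspace $\mathcal V$ of dimension at most $k$ satisfies $\mathbb E g_{\mathcal V}\ge c_0\rho$, where $c_0=8^{-q}/4$.*

*Proof.* Let $S_0=[n]$ and $S_t=\{j\in S_{t-1}':s^t_j=0\}$, where $S'_{t-1}$ is given by Lemma 4. The set $S_{t-1}$ is independent of $s^t$. So with probability at least $1-q/n$, inequality (8) holds for all pairs $(S_{t-1},s^t)$, $1\le t\le q$. We work on this event.

Take any $y\in\mathcal V$. It may depend on all of $\omega$, because (8) is uniform in $y$. Put

$$\Phi_t=\sum_{j\in S_t}y_j^2,\qquad \eta_t=\sum_{j\in S_{t-1}:\,s_j^t\in\Lambda}y_j^2.$$

Then $\Phi_t\le2K^{-2q}\Phi_{t-1}+4^q\eta_t$. Since $K\ge1$ and $K^{q^2}=H$, iteration gives

$$\Phi_q\le2^qH^{-2}\|y\|^2+8^q\sum_{t=1}^q\eta_t.$$

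The sums $\eta_t$ run over disjoint sets of observed zeros, and $S_q$ consists of observed ones. Using $1\le2y_j^2+2(y_j-1)^2$ on $S_q$, we obtain

$$|S_q|\le2\cdot8^q\big(H^{-2}\|y\|^2+\operatorname{err}_\omega(y)\big).$$

Minimizing over $y$ gives $|S_q|\le2\cdot8^q\,n\,g_{\mathcal V}(\omega)$.

An observed one belongs to $S_q$ unless its column was discarded at some stage. At most $qk/\kappa$ columns are discarded in total. Outside our event, the row has at most $n$ ones. Taking expectations yields

$$\rho\le\frac qn+\frac{qk}{\kappa n}+2\cdot8^q\,\mathbb Eg_{\mathcal V}.$$

By (9), the first two terms sum to at most $\rho/2$. ∎

***Proof of Theorem 4:*** Run Algorithm 1 with rows $\omega_1,\dots,\omega_m$. We first make Lemma 5 uniform over subspaces.

Let $\mathcal V$ have dimension $k$, with an orthonormal basis $Q\in\mathbb R^{n\times k}$. Round the entries of $Q$ toward zero to multiples of $n^{-A-1}$. Call the result $\widetilde Q$, and let $\widetilde{\mathcal V}$ be its column space. Then $\|Q-\widetilde Q\|_2\le n^{-A}\le1/H$.

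For $y=Qu$ and $\tilde y=\widetilde Qu$, we have $\|y-\tilde y\|\le\|y\|/H\le\|y\|$. Therefore

$$H^{-2}\|\tilde y\|^2+\operatorname{err}_\omega(\tilde y)\le6H^{-2}\|y\|^2+2\operatorname{err}_\omega(y),$$

and so $g_{\widetilde{\mathcal V}}\le6g_{\mathcal V}$.

There are at most $(3n^{A+1})^{nk}$ rounded subspaces. By Lemma 5 and the Chernoff bound, the probability that any of them has $\frac1m\sum_ig_{\widetilde{\mathcal V}}(\omega_i)<c_0\rho/2$ is at most

$$\exp\big(Cn^{2-\gamma}\ln n-c_0\rho m/8\big).$$

This tends to zero, because $\rho m\ge n^{2-\gamma/2}$.

The rows of a matrix $Y$ of rank at most $k$ lie in some $k$-dimensional subspace. Thus, with probability $1-o(1)$, all such $Y$ satisfy

$$H^{-2}\|Y\|_F^2+\|\mathcal P_\Omega(Y-D)\|_F^2\ge\frac{c_0}{12}\,\rho\,mn.\tag{10}$$

By (5) and independence, $\mathbb E\operatorname{rms}(Z)^2\le CL^{2q^2}\le CH^2(\ln n)^{2q^2}$. Also $\mathbb E\|\mathcal P_\Omega(D)\|_F^2=\rho mn$. With probability at least $1/2$, both quantities are at most four times their means. Fix an outcome for which this and (10) hold.

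Each row of $Z$ is a polynomial of degree at most $q^2$ in $r$ variables, evaluated at the indicator vectors of $T_1,\dots,T_n$. Hence $\operatorname{rank}(Z)\le(r+1)^{q^2}$, and (a) follows. Taking $Y=0$ in (10) and using (9) gives (b). Finally, (10) and $\|\mathcal P_\Omega(D)\|_F^2\le4\rho mn$ give (c) with $c=c_0/48$. ∎

## Proof of Theorem 1

The upper bound is Property 1. For the lower bound, choose $0<\gamma<1$ so small that

$$\gamma\le\varepsilon/2,\qquad p(\gamma-\varepsilon/2)\le-2\gamma,\qquad 2b\gamma+2\gamma-\varepsilon\le-2\gamma.\tag{11}$$

Apply Theorem 4 with $A=b$ and $H=n^{-\varepsilon/2}\Gamma_p(n,\tau)$. By (1) and (a),

$$\|Z\|_{S_p}\le n^\gamma H\sqrt{mn}.$$

Let $X$ be a solution. Comparison with $Z$ gives $\|X\|_{S_p}\le\|Z\|_{S_p}$ and

$$\|\mathcal P_\Omega(X-D)\|_F^2\le2\lambda\|Z\|_{S_p}^p\le2\tau(n^\gamma H)^p\,mn\le2n^{-2\gamma}mn.\tag{12}$$

These statements also hold when $\tau=0$.

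Let $Y$ be the truncated singular value decomposition of $X$ with $k=\lfloor n^{1-\gamma}\rfloor$ terms. Since $H\le n^{b-\varepsilon/2}$, (11) gives

$$\|X-Y\|_F^2\le\sigma_{k+1}^{2-p}(X)\,\|X\|_{S_p}^p\le(k+1)^{-2b}\|X\|_{S_p}^2\le n^{-2\gamma}mn.$$

Hence $\|\mathcal P_\Omega(Y-D)\|_F^2\le6n^{-2\gamma}mn$. By (b) and (c),

$$H^{-2}\operatorname{rms}(Y)^2\ge cn^{-\gamma}-6n^{-2\gamma}\ge n^{-2\gamma}.$$

We conclude that $\operatorname{rms}(X)\ge\operatorname{rms}(Y)\ge n^{-\gamma}H\ge n^{-\varepsilon}\Gamma_p(n,\tau)$. ∎

## Proof of Theorem 3

(i) Put $X=UV^T$ and $R=\mathcal P_\Omega(D-X)$. Pair the two first-order conditions with $U$ and $V$, and use $\langle G,U\rangle=\|U\|_*$ for $G\in\partial\|U\|_*$. In the F/N model this gives

$$\langle R,X\rangle=\tfrac{2\lambda}3\|U\|_*=\tfrac{2\lambda}3\|V\|_F^2,$$

and in the BiN model it gives

$$\langle R,X\rangle=\tfrac\lambda2\|U\|_*=\tfrac\lambda2\|V\|_*.$$

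In both cases $\langle R,X\rangle=p\lambda\varphi(U,V)\ge p\lambda\|X\|_F^p$, by Lemma 1 and (1). On the other hand, $(D_{ij}-X_{ij})X_{ij}\le1/4$, so $\langle R,X\rangle\le mn/4$. Since $4p\ge1$, the claim follows.

(ii) Choose $\gamma$ as in (11), and apply Theorem 4 with $H=n^{-\varepsilon/2}\tau^{-1/p}$. Every product of width $d$ has rank at most $n^{1-\gamma}$. If its squared error on $\Omega$ is at most $\frac c2\|\mathcal P_\Omega(D)\|_F^2$, then (b) and (c) give

$$\operatorname{rms}(UV^T)^2\ge\tfrac c2\,n^{-\gamma}H^2\ge n^{-2\varepsilon}\tau^{-2/p}.$$

It remains to check this error condition for solutions. Since $d\ge\operatorname{rank}(Z)$, Lemma 1 shows that the optimal value of (3) is at most $\lambda\|Z\|_{S_p}^p$. Thus (12) holds for $X=UV^T$. By (b), its right side is at most $\frac c2\|\mathcal P_\Omega(D)\|_F^2$. ∎

## Proof of Theorem 2

We use the following matrix Chernoff bound.

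**Lemma 6** (Tropp 2012). *Let $M_i$ be independent random positive semidefinite $n\times n$ matrices with $\|M_i\|_2\le R$ and $\|\sum_i\mathbb EM_i\|_2\le\mu$. For $t\ge e\mu$,*

$$\Pr\Big(\Big\|\sum_iM_i\Big\|_2\ge t\Big)\le n\,(e\mu/t)^{t/R}.$$

It suffices to give one instance for each term of the maximum.

**The first term.** Put $b'=\min\{b,1/2\}$. Fix an even $q$ with $3b'/(q+2)<\varepsilon$, and let $K=n^{b'/(q+2)}$. For each row $i$, draw one independent copy $s^{(i)}$ of (4). Set $Z_{ij}=f(s^{(i)}_j)$, and observe this entry when $s^{(i)}_j\in\{0\}\cup\Lambda$. The instance is binary, and $\operatorname{rank}(Z)\le(r+1)^q$.

Lagrange interpolation at the $q$ points of $\Lambda$ gives a function $\chi$, supported on $\{0\}\cup\Lambda$, with $\chi(0)=1$ and $\sum_x\chi(x)x^l=0$ for $0\le l<q$. Taylor's theorem gives $|\widehat\chi(\xi)|\le C|\xi|^q$. Split $\chi=\chi_0+\chi_1$ by Lemma 2, and split the matrix $G=(\chi(s^{(i)}_j))$ accordingly as $G_0+G_1$.

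The entries of $G_0$ are at most $CK^{-q}$ in absolute value. The rows of $G_1$ are independent and have squared norm at most $Cn$. Their second moment matrix has diagonal entries at most $C$ and off-diagonal entries at most $Cn^{-q}$ in absolute value, so its norm is at most $C$.

By Lemma 6, the scalar Chernoff bound, Markov's inequality and (5), the following hold together with positive probability:

$$\|G_1\|_2^2\le Cm\ln n,\qquad \|\mathcal P_\Omega(D)\|_F^2\ge\frac{mn}{4L},\qquad \operatorname{rms}(Z)\le CL^q.$$

Fix such an outcome, and let $X$ be a minimum completion. Comparing Schatten norms and using (1), we get

$$\|X\|_*\le n^{1/2-b'}\|X\|_{S_p}\le n^{1/2-b'}\|Z\|_{S_p}\le n^{1/2-b'}K^q(\ln n)^C\sqrt{mn}.$$

The matrix $G$ is supported on $\Omega$, and $\langle G,X\rangle$ equals the number of observed ones. Therefore

$$\frac1{4L}\le\frac{\langle G_0,X\rangle+\|G_1\|_2\|X\|_*}{mn}\le CK^{-q}\operatorname{rms}(X)+K^{-2}(\ln n)^C.$$

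Since $L\le CK\ln n$ and $K$ is a positive power of $n$, the last term is at most $1/(8L)$. Hence

$$\operatorname{rms}(X)\ge\frac{K^{q-1}}{C\ln n}\ge n^{b'-\varepsilon}.$$

**The second term.** Put $n'=\min\{n,\lfloor\sqrt m\rfloor\}$ and $t=\lfloor n/n'\rfloor$, so that $tn'\ge n/2$. Take the $m\times n'$ instance of Theorem 1 with $\tau=0$ and with $\min\{\varepsilon/2,b\}$ in place of $\varepsilon$. Repeat each column $t$ times, and append $n-tn'$ fully observed zero columns.

Let $X$ be a minimum completion of the enlarged instance. Replace each column by the average of its $t$ copies. This preserves the data. It is right multiplication by an orthogonal projection, so it increases no singular value. The result is therefore a minimum completion whose first $tn'$ columns are $t$ copies of some $m\times n'$ matrix $\bar X$.

Repetition multiplies all singular values by $\sqrt t$, so $\bar X$ is a minimum completion of the smaller instance. Consequently,

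$$\operatorname{rms}(X)\ge\frac{\operatorname{rms}(\bar X)}{\sqrt2}\ge\frac{(n')^{b-\varepsilon/2}}{\sqrt2}\ge n^{-\varepsilon}\min\{n,\sqrt m\}^b.\qquad∎$$
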